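# Note on Modular Pseudolattices and Their Sublattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A modular pseudolattice is a finite poset with lattice-type operations and an injective, consecutive and modular set representation. Faigle and Peis showed that it is a distributive lattice if, in addition, the order extends set containment. We ask which orders occur without this additional hypothesis. We prove that a modular pseudolattice is always a lattice, and we determine its possible sublattices: a finite lattice occurs if and only if, whenever $t\not\le s$, some join-prime of the ideal of $t$ is not below $s$ or some meet-prime of the filter of $s$ is not above $t$. So every finite join- or meet-semidistributive lattice occurs, while $M_3$ never does. We furthermore show that feasible greedy vectors exist for all maximal chains and all submodular functions exactly when every chain has linearly independent incidence vectors, and that this property forces distributivity.

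## 1 Introduction

Many linear programs of combinatorial optimization are understood through an order on their constraints. Two incomparable constraints are traded for a smaller and a larger one until the dual solution is supported by a chain. The *lattice polyhedra* of Hoffman and Schwartz [12] turn this technique into an axiom system. Remarkably, the technique does not require the two new constraints to be the infimum and the supremum of the old ones. It does not even require the order to be a lattice.

Dietrich and Hoffman [5] work with such *pseudolattices* and obtain a greedy algorithm when the constraints have a modular set representation that is injective, consecutive and compatible with containment. Faigle and Peis [6] discovered that these pseudolattices are distributive lattices. Their proofs of the lattice property and of distributivity both rest on the containment axiom. This axiom plays no role in the uncrossing technique, however, and it is the only one that is not invariant under reversal of the order. Fujishige and Peis [8] reduce modular lattice polyhedra to submodular flows without it, but they start from a lattice. When the operations are the infimum and the supremum, an injective modular representation yields distributivity at once by the cancellation law.

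In this note, we ask which orders carry an injective, consecutive and modular representation when nothing else is assumed. It turns out that the order is still a lattice (Section 2), but that it may violate any given nontrivial lattice identity. Distributivity is replaced by a separation property of prime elements (Section 3). Our main result says that this property is exact: it characterizes the finite lattices that are sublattices of modular pseudolattices (Section 4). Finally, we prove the feasibility theorem for greedy vectors of [6] without the containment axiom and find that distributivity is a consequence of the greedy property itself (Section 5).

On the lattice-theoretic side, the closest result we know is the theorem of Adaricheva, Gorbunov and Tumanov [1] that every finite join-semidistributive lattice embeds into the lattice of a finite convex geometry. Our class is self-dual and contains these lattices properly. It is in turn properly contained in the class of *interval dismantlable* lattices of Adaricheva, Hyndman, Lempp and Nation [2].

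## 2 Modular Pseudolattices

All sets in this note are finite. A nonempty ordered set $(L,\le)$ is a *pseudolattice* if it is equipped with two binary operations such that

$$a\wedge b\le a,b\le a\vee b\quad\text{for all }a,b\in L.$$

No algebraic laws are imposed on $\wedge$ and $\vee$. Greatest lower and least upper bounds are written $\inf$ and $\sup$, and the term *sublattice* always refers to $\inf$ and $\sup$.

Let $\chi:L\to 2^U$ be a map, and identify subsets of $U$ with their incidence vectors. We call $L$, together with $\chi$, a *modular pseudolattice* if for all $a,b,c\in L$

(C0) $\chi(a)=\chi(b)\implies a=b$,

(C1) $a\le b\le c\implies\chi(a)\cap\chi(c)\subseteq\chi(b)$,

(Mod) $\chi(a\wedge b)+\chi(a\vee b)=\chi(a)+\chi(b)$.

The word "modular" refers to (Mod) and not to the modular law. The model of [5, 6] has the further axiom

(C2) $\chi(a)\subseteq\chi(b)\implies a\le b$,

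which we do **not** assume. Our axioms are preserved when the order is reversed and $\wedge$, $\vee$ are interchanged. So we may argue by duality.

**Example 2.1** Order six subsets of $\{1,2,3\}$ by

$$\emptyset<1<12<123<13\quad\text{and}\quad\emptyset<3<123.$$

Let $\wedge,\vee$ be minimum and maximum on comparable pairs, and intersection and union on the two incomparable pairs. This is a modular pseudolattice whose five lower elements form the pentagon $N_5$. Note that $1\vee3=13$ lies strictly above $\sup(1,3)=123$.

A nonempty subset of $L$ is *closed* if it is closed under $\wedge$ and $\vee$. A closed set has a least and a greatest element. By (Mod), every nonempty set of the form

$$L[X,Y]=\{a\in L\mid X\subseteq\chi(a)\subseteq Y\}$$

is closed.

We may assume that each $u\in U$ lies in some $\chi(a)$. Let $p_u$ be the least and $q_u$ the greatest element of $L[\{u\},U]$. By (C1), $u\in\chi(a)$ holds exactly when $p_u\le a\le q_u$. Moreover, for every $a\in L$, one of $\chi(a\wedge p_u)$ and $\chi(a\vee p_u)$ contains $u$, so that $p_u\le a$ or $a\le q_u$. Hence the *level*

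$$h_u(a)=\begin{cases}0&\text{if }p_u\not\le a,\\ 1&\text{if }u\in\chi(a),\\ 2&\text{if }a\not\le q_u\end{cases}$$

is well-defined and monotone increasing in $a$. Duality replaces $h_u$ by $2-h_u$.

**Lemma 2.1** *For all $a,b\in L$,*

$$\begin{aligned}\chi(a\wedge b)&=\{u\mid\min(h_u(a),h_u(b))=1\},\\ \chi(a\vee b)&=\{u\mid\max(h_u(a),h_u(b))=1\}.\end{aligned}$$

*In particular, $a\le b$ implies $a\wedge b=b\wedge a=a$ and $a\vee b=b\vee a=b$.*

*Proof.* If $u$ lies in both or in neither of $\chi(a)$ and $\chi(b)$, the claim for $u$ follows from (Mod). So assume, say, $h_u(a)=1\ne h_u(b)$. Then $u$ lies in exactly one of $\chi(a\wedge b)$ and $\chi(a\vee b)$. If $h_u(b)=0$, monotonicity gives $h_u(a\wedge b)=0$, and $u\in\chi(a\vee b)$ follows. The case $h_u(b)=2$ is dual. The last statement now follows from (C0). ⋄

The lemma determines only where the level 1 occurs. In Example 2.1, the element $u=2$ has level 0 at both $1$ and $3$, but level 2 at $1\vee3$.

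### 2.1 The Lattice Property

For $a,b\in L$, we put $n_u=\min(h_u(a),h_u(b))$ and

$$F(a,b)=L\big[\{u\mid n_u=1\},\ \{u\mid n_u\ge1\}\big].$$

This set contains $a\wedge b$ and is therefore closed.

**Lemma 2.2** *Let $d\in F(a,b)$. Then*

(1) *$d\le a,b$;*

(2) *$d\vee c\in F(a,b)$ for every $c\le a,b$.*

*Proof.* The element $d'=(d\wedge a)\wedge b$ lies below $a$ and $b$. For (1), it thus suffices by (C0) to verify $\chi(d')=\chi(d)$.

If $u\in\chi(d)$, then $n_u\ge1$, and two applications of Lemma 2.1 give $u\in\chi(d')$. If $u\notin\chi(d)$, then $n_u\ne1$. In the case $n_u=0$, monotonicity gives $h_u(d')=0$. In the case $n_u=2$, none of $\chi(d),\chi(a),\chi(b)$ contains $u$, so that $u\notin\chi(d')$ by (Mod).

For (2), note that $h_u(c)\le n_u$. If $n_u=1$, then $h_u(d)=1\ge h_u(c)$, and $u\in\chi(d\vee c)$ by Lemma 2.1. If $n_u=0$, then $u$ lies neither in $\chi(d)$ nor in $\chi(c)$, and hence not in $\chi(d\vee c)$. ⋄

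**Theorem 2.1** *Every modular pseudolattice is a lattice. The infimum of $a$ and $b$ is the greatest element of $F(a,b)$.*

*Proof.* Let $d$ be this greatest element. By Lemma 2.2, $d$ is a lower bound of $a$ and $b$, and every lower bound $c$ satisfies $c\le d\vee c\le d$. Suprema exist by duality. ⋄

Neither (C0) nor (C1) can be omitted. Order the 2-subsets of $\{1,2,3,4\}$ in four layers,

$$13\ <\ 14,\,23\ <\ 12,\,34\ <\ 24,$$

and give both incomparable pairs the values $13$ for $\wedge$ and $24$ for $\vee$. On comparable pairs, take minimum and maximum. This pseudolattice is not a lattice. The given representation satisfies (C0) and (Mod), and a constant representation satisfies (C1) and (Mod).

## 3 Prime Separation

Let $K$ be a lattice with least element $0$, and let $t\in K$. We denote by $P(t)$ the set of *join-primes* of the ideal $\{x\mid x\le t\}$. So $p\in P(t)$ means that $0\ne p\le t$ and that for all $x,y\le t$,

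$$p\le\sup(x,y)\implies p\le x\ \text{ or }\ p\le y.$$

Dually, $Q(s)$ is the set of *meet-primes* of the filter $\{x\mid x\ge s\}$. The definition gives the following two properties, as well as their duals:

(P1) If $p\in P(t)$ and $p\le t'\le t$, then $p\in P(t')$.

(P2) $P(\sup(t,t'))\subseteq P(t)\cup P(t')$.

We say that $K$ is *prime-separated* if for all $s,t\in K$,

$$\text{(S)}\qquad t\not\le s\implies p\not\le s\text{ for some }p\in P(t),\ \text{ or }\ t\not\le q\text{ for some }q\in Q(s).$$

This property is self-dual. It suffices to check it for pairs $s<t$. Indeed, if $t\not\le s$, then a witness $q$ for the pair $s<\sup(s,t)$ is a witness for $s,t$. The same is true for a witness $p$, because $p\not\le s$ and (P2) imply $p\in P(t)$.

**Lemma 3.1** *Every sublattice $K$ of a prime-separated lattice $L$ is prime-separated.*

*Proof.* Let $t\not\le s$ in $K$. By duality, we may assume that the ideal of $t$ in $L$ has a join-prime $p\not\le s$. Put

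$$p'=\inf\{x\in K\mid p\le x\le t\}\in K.$$

Then $p\le p'\le t$, and so $p'\not\le s$. For $x\in K$ with $x\le t$, the relations $p\le x$ and $p'\le x$ are equivalent. Hence $p'$ is a join-prime of the ideal of $t$ in $K$. ⋄

**Theorem 3.1** *Every modular pseudolattice $L$ is prime-separated.*

*Proof.* Let $s<t$ and consider

$$E=\{v\in U\mid h_v(s)=h_v(t)\},\qquad F=\{a\in L\mid\chi(a)\cap E=\chi(s)\cap E\}.$$

The set $F$ is closed and contains $s$ and $t$. So its least element $a_0$ differs from its greatest element $a_1$, and $\chi(a_0)\ne\chi(a_1)$ by (C0). By duality, we may assume that there is some $u\in\chi(a_1)\setminus\chi(a_0)$.

Then $u\notin E$, and $h_u\le h_u(a_1)=1$ holds on all of $F$. It follows that $h_u(s)=0$ and $h_u(t)=1$, whence $p_u\le t$ and $p_u\not\le s$. We claim that $p_u\in P(t)$.

Every $x\le t$ satisfies $h_v(x)\le h_v(s)$ for all $v\in E$. So Lemma 2.1 shows $x\vee s\in F$. Now let $x,y\le t$ be such that $p_u\not\le x$ and $p_u\not\le y$, and consider

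$$z=(x\vee s)\vee(y\vee s)\in F.$$

None of $\chi(x),\chi(y),\chi(s)$ contains $u$, so that $u\notin\chi(z)$. Since $h_u(z)\le1$, this means $h_u(z)=0$, *i.e.*, $p_u\not\le z$. From $\sup(x,y)\le z$ we conclude $p_u\not\le\sup(x,y)$. ⋄

The diamond $M_3$ has neither join-primes nor meet-primes. So it violates (S) at its least and greatest element, and we obtain

**Corollary 3.1** *No modular pseudolattice contains $M_3$ as a sublattice.* ⋄

### 3.1 Semidistributivity

A lattice is *join-semidistributive* if $\sup(n,x)=\sup(n,y)=t$ implies $\sup(n,\inf(x,y))=t$. The dual property is *meet-semidistributivity*. It is well known that such lattices are rich in primes (*cf.* [9]), and the standard argument gives

**Proposition 3.1** *Join-semidistributive lattices and meet-semidistributive lattices are prime-separated.*

*Proof.* Let $s<t$ in a join-semidistributive lattice, and choose a lower neighbor $n$ of $t$ with $s\le n$. The set

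$$\{x\le t\mid x\not\le n\}=\{x\mid\sup(n,x)=t\}$$

is closed under $\inf$ and so has a least element $p$. An element $x\le t$ fails to lie above $p$ exactly when $x\le n$. Hence $p\in P(t)$ and $p\not\le s$. The other case is dual. ⋄

A lattice is *interval dismantlable* [2] if it can be reduced to singletons by repeatedly partitioning it into an ideal and a filter. A prime-separated lattice with at least two elements has a join-prime or a meet-prime, which yields such a partition. By Lemma 3.1, it is therefore interval dismantlable. Both inclusions are strict.

**Example 3.1** Let $K_1$ be the six-element lattice given by

$$0<a,b<w<t\quad\text{and}\quad0<s<t.$$

The elements $a,b,s$ violate both semidistributive laws. Every $x\ne t$ is the supremum of $P(x)$, and $P(t)=\{s\}$. So (S) needs to be checked only for the pair $s<t$, where $s\in Q(s)$ is a witness. Hence $K_1$ is prime-separated.

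Now obtain $K_2$ from $K_1$ by adding four elements with

$$s<w'<a',b'<1\quad\text{and}\quad t<1.$$

This glues $K_1$ to its dual along $\{s,t\}$. The lattice $K_2$ splits into the ideal of $w$ and the filter of $s$, which are both prime-separated. So $K_2$ is interval dismantlable and has no sublattice $M_3$. But $P(t)=\{s\}$ and $Q(s)=\{t\}$ hold in $K_2$, and (S) fails.

## 4 The Embedding Theorem

We now show that (S) is the only restriction on the sublattices of modular pseudolattices. The idea is to prescribe level vectors by a system of monotone equations.

### 4.1 Monotone Maps

Order $G=\{0,1,2\}^U$ componentwise and put $\chi(g)=\{u\mid g(u)=1\}$ for $g\in G$. Given a monotone increasing map $\varphi_u:G\to\{0,2\}$ for each $u\in U$, we define the ordered set

$$L_\varphi=\{g\in G\mid g(u)=1\text{ or }g(u)=\varphi_u(g)\ \text{ for each }u\in U\}.$$

**Proposition 4.1** *Assume that $\chi$ is injective on $L_\varphi$. Then $L_\varphi$ carries operations that make it a modular pseudolattice, and $\chi(L_\varphi)=2^U$.*

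*Proof.* For $X\subseteq U$, define the monotone map $\Phi_X:G\to G$ by

$$\Phi_X(g)(u)=\begin{cases}1&\text{if }u\in X,\\ \varphi_u(g)&\text{if }u\notin X.\end{cases}$$

Its fixed points are the $g\in L_\varphi$ with $\chi(g)=X$. If $m\le\Phi_X(m)$, then iterating $\Phi_X$ leads to a fixed point above $m$. The choice $m=\mathbf 0$ shows $\chi(L_\varphi)=2^U$.

Let $g,g'\in L_\varphi$, let $m$ be their componentwise maximum, and put $X=\chi(m)$. We claim $m\le\Phi_X(m)$. This is clear in the components with $m(u)\le1$. If $m(u)=2$, say $g(u)=2$, then $\varphi_u(m)\ge\varphi_u(g)=2$.

So there is an element $g\vee g'\in L_\varphi$ above $m$ with $\chi(g\vee g')=\chi(m)$. Dually, there is an element $g\wedge g'\in L_\varphi$ below the componentwise minimum $n$ with $\chi(g\wedge g')=\chi(n)$. Now (Mod) follows from $\chi(m)+\chi(n)=\chi(g)+\chi(g')$. Property (C1) holds on all of $G$, and (C0) was assumed. ⋄

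### 4.2 The Construction

Let $K$ be a lattice. We take as ground set two disjoint copies of $K$,

$$U=\{p^+\mid p\in K\}\cup\{q^-\mid q\in K\}.$$

For $g\in G$, let $t(g)$ be the greatest element $t\in K$ such that

(T1) $g(p^+)\ge1$ for all $p\in P(t)$,

(T2) $t\le q$ for all $q$ with $g(q^-)\le1$.

It exists because $t=0$ has these properties and, by (P2), they are preserved under suprema. Dually, let $s(g)$ be the least element $s\in K$ such that

(S1) $g(q^-)\le1$ for all $q\in Q(s)$,

(S2) $p\le s$ for all $p$ with $g(p^+)\ge1$.

Increasing $g$ relaxes (T1), (T2) and tightens (S1), (S2). So both $t(g)$ and $s(g)$ are monotone increasing in $g$. We define

$$\varphi_{p^+}(g)=\begin{cases}2&\text{if }p\le t(g)\text{ and }p\notin P(t(g)),\\ 0&\text{otherwise,}\end{cases}$$

$$\varphi_{q^-}(g)=\begin{cases}0&\text{if }s(g)\le q\text{ and }q\notin Q(s(g)),\\ 2&\text{otherwise.}\end{cases}$$

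These maps are monotone increasing by (P1) and its dual. The whole construction is symmetric under reversing $K$, interchanging the two copies and replacing $g$ by $2-g$.

**Lemma 4.1** *If $K$ is prime-separated, then $\chi$ is injective on $L_\varphi$.*

*Proof.* Let $g,g'\in L_\varphi$ satisfy $\chi(g)=\chi(g')=X$. Put $s=s(g)$ and $t=t(g')$.

For $p\in P(t)$, we have $g'(p^+)\ge1$ by (T1) and $\varphi_{p^+}(g')=0$ by definition. Since $g'\in L_\varphi$, this forces $g'(p^+)=1$. Together with the dual argument for $g$, we find

$$p^+\in X\ \text{ for all }p\in P(t)\qquad\text{and}\qquad q^-\in X\ \text{ for all }q\in Q(s).\tag{1}$$

By (1) and (S2) for $g$, every $p\in P(t)$ lies below $s$. By (1) and (T2) for $g'$, every $q\in Q(s)$ lies above $t$. Property (S) therefore yields

$$t\le s.\tag{2}$$

We next check that $t$ satisfies (T1) and (T2) with respect to $g$. Condition (T1) follows from (1). For (T2), let $g(q^-)\le1$. If $g(q^-)=1$, then $g'(q^-)=1$, and hence $t\le q$. If $g(q^-)=0$, then $\varphi_{q^-}(g)=0$. So $s\le q$, and (2) gives $t\le q$.

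It follows that $t(g')\le t(g)$. Interchanging $g$ and $g'$, we obtain $t(g)=t(g')$, and dually $s(g)=s(g')$. Consequently, $\varphi_u(g)=\varphi_u(g')$ holds for all $u$. So $g$ and $g'$ agree outside $X$ as well. ⋄

We represent $z\in K$ by the vector $e_z\in G$ with

$$e_z(p^+)=\begin{cases}1&\text{if }p\le z,\\ 0&\text{otherwise,}\end{cases}\qquad e_z(q^-)=\begin{cases}1&\text{if }z\le q,\\ 2&\text{otherwise.}\end{cases}$$

**Lemma 4.2** *The map $z\mapsto e_z$ is an injection of $K$ into $L_\varphi$ that preserves suprema and infima of pairs.*

*Proof.* The element $z$ satisfies (T1) and (T2) with respect to $e_z$, and (T2) with $q=z$ shows that it is the greatest such element. So $t(e_z)=z$, and dually $s(e_z)=z$. In particular, the map is injective.

If $e_z(p^+)=0$, then $p\not\le t(e_z)$, and so $\varphi_{p^+}(e_z)=0$. Dually, $e_z(q^-)=2$ implies $\varphi_{q^-}(e_z)=2$. Hence $e_z\in L_\varphi$.

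Let $z=\sup(x,y)$. Clearly $e_z\ge e_x,e_y$. Consider any $g\in L_\varphi$ with $g\ge e_x,e_y$. For every $q\in K$, we have

$$g(q^-)\ge\max(e_x(q^-),e_y(q^-))=e_z(q^-).$$

It remains to show $g(p^+)\ge1$ for $p\le z$. Monotonicity gives $t(g)\ge x,y$, and hence $p\le t(g)$. If $p\in P(t(g))$, then (T1) applies. Otherwise $\varphi_{p^+}(g)=2$, and $g(p^+)\in\{1,2\}$ follows from $g\in L_\varphi$.

So $e_z$ is the supremum of $e_x$ and $e_y$ in $L_\varphi$. Infima are treated dually. ⋄

We thus arrive at our main result.

**Theorem 4.1** *For a finite lattice $K$, the following are equivalent:*

(1) *$K$ is prime-separated.*

(2) *$K$ is isomorphic to a sublattice of a modular pseudolattice.*

(3) *$K$ is isomorphic to a sublattice of a modular pseudolattice whose representing sets are all the subsets of a set with $2|K|$ elements.*

*Proof.* Proposition 4.1 and Lemmas 4.1 and 4.2 show that (1) implies (3). Trivially, (3) implies (2). Theorem 3.1 and Lemma 3.1 show that (2) implies (1). ⋄

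**Corollary 4.1** *Every finite join- or meet-semidistributive lattice is a sublattice of a modular pseudolattice. An identity in $\inf$ and $\sup$ that holds in all modular pseudolattices holds in all lattices.*

*Proof.* The first statement follows from Proposition 3.1. For the second, we use the fact that an identity valid in all finite semidistributive lattices is valid in all lattices. This is a consequence of Day's theorem [4] that the splitting lattices, which are finite and semidistributive, generate the variety of all lattices (see also [7]). ⋄

## 5 Submodular Functions

Let $L$ be a modular pseudolattice. A function $r:L\to\mathbb R$ is *submodular* if

$$r(a\wedge b)+r(a\vee b)\le r(a)+r(b)\quad\text{for all }a,b\in L.$$

Under (C2), the next statement is Theorem 5.1 of [6]. The proof given there needs $a\vee b\le c$ whenever $a,b\le c$, which fails in Example 2.1. Lemma 2.2 provides a substitute.

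**Theorem 5.1** *Let $M=\{m_1<\dots<m_k\}$ be a chain in a modular pseudolattice $L$, and let $f:L\to\mathbb R$ be submodular. Assume that*

(1) *$f(m)=0$ for all $m\in M$;*

(2) *$f(a)\ge0$ whenever $a$ is comparable with all elements of $M$.*

*Then $f$ is nonnegative on $L$.*

*Proof.* For any $b\in L$, put $b_0=b$ and $b_j=b_{j-1}\vee m_j$, so that $b_j\ge m_j$. Submodularity and (1) give $f(b_{j-1})\ge f(b_{j-1}\wedge m_j)+f(b_j)$, and hence

$$f(b)\ge f(b_l)+\sum_{j=1}^{l}f(b_{j-1}\wedge m_j)\qquad(l=1,\dots,k).\tag{3}$$

We show by induction on $i$:

$$f(a\wedge m_i)\ge0\quad\text{if }i=1,\text{ or if }i>1\text{ and }a\ge m_{i-1}.\tag{4}$$

For $i=1$, this follows from hypothesis (2). Let $i>1$ and apply (3) with $b=a\wedge m_i$ and $l=i-1$. The terms of the sum are nonnegative by the induction hypothesis.

Moreover, $b$ lies in $F(a,m_i)$, and $m_1,\dots,m_{i-1}$ are lower bounds of $a$ and $m_i$. By Lemma 2.2, all of $b_1,\dots,b_{i-1}$ lie in $F(a,m_i)$, and hence below $m_i$. So $m_{i-1}\le b_{i-1}\le m_i$, and $f(b_{i-1})\ge0$ by hypothesis (2). This proves (4).

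Finally, let $b$ be arbitrary and take $l=k$ in (3). The sum is nonnegative by (4), and $f(b_k)\ge0$ because $b_k\ge m_k$. ⋄

For $\mathbf x\in\mathbb R^U$, write $\mathbf x(a)=\sum_{u\in\chi(a)}x_u$. We call $\mathbf x$ a *greedy vector* for $r$ and a maximal chain $M$ if $\mathbf x(m)=r(m)$ for all $m\in M$.

**Corollary 5.1** *Let $M$ be a maximal chain of $L$.*

(1) *If $r$ is submodular, every greedy vector $\mathbf x$ for $r$ and $M$ satisfies $\mathbf x(a)\le r(a)$ for all $a\in L$.*

(2) *Every $\chi(a)$ lies in the linear span of the vectors $\chi(m)$, $m\in M$.*

*Proof.* By (Mod), $f=r-\mathbf x$ is submodular. Only the members of $M$ are comparable with all of $M$, so Theorem 5.1 gives (1). If $\mathbf x$ vanishes on $M$, then (1), applied to $r=0$ and $\pm\mathbf x$, shows that $\mathbf x$ vanishes on $L$. This is (2). ⋄

### 5.1 Greedy Vectors and Distributivity

For $\mathbf c\in\mathbb R^U$, consider the dual pair of linear programs

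$$\text{(LP)}\qquad\max\ \mathbf c^T\mathbf x\quad\text{such that}\quad\mathbf x(a)\le r(a)\ \text{ for all }a\in L,$$

$$\text{(D)}\qquad\min_{\mathbf y\ge\mathbf 0}\ \sum_{a\in L}r(a)y_a\quad\text{such that}\quad\sum_{a\in L}y_a\chi(a)=\mathbf c.$$

A *chain solution* is a feasible solution of (D) whose support is a chain. The Monge algorithms of [5, 6] produce solutions of this kind.

In the next theorem, the implications (b) ⇒ (c) ⇒ (d) ⇒ (a) follow the familiar correspondence between greedy systems and triangulations (*cf.* [11]). The return from (a) to (b) rests on Theorem 5.1. The final assertion is related to Hibi's characterization [10] of distributive lattices by their join-meet relations.

**Theorem 5.2** *For a modular pseudolattice $L$, the following are equivalent:*

(a) *For every chain $M$, the vectors $\chi(m)$, $m\in M$, are linearly independent.*

(b) *For every submodular $r$ and every maximal chain, there is a greedy vector that is feasible for* (LP).

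(c) *For every submodular $r$ and every $\mathbf c$, each chain solution is optimal for* (D).

(d) *For every $\mathbf c$, there is at most one chain solution.*

*If these conditions hold, then $L$ is a distributive lattice.*

*Proof.* (a) ⇒ (b). Greedy vectors exist by linear independence. They are feasible by Corollary 5.1.

(b) ⇒ (c). Extend the support of a chain solution $\mathbf y$ to a maximal chain. A feasible greedy vector for this chain satisfies complementary slackness with $\mathbf y$.

(c) ⇒ (d). Let $\ell(a)$ be the length of a longest chain ending in $a$. The function $r_0(a)=-3^{\ell(a)}$ satisfies the submodular inequality strictly on incomparable pairs. On comparable pairs, every function satisfies it by Lemma 2.1. So all functions near $r_0$ are submodular. Two chain solutions for the same $\mathbf c$ have equal cost under all these functions and hence coincide.

(d) ⇒ (a). Suppose $\sum_{m\in M}\lambda_m\chi(m)=\mathbf 0$ with $\lambda\ne\mathbf 0$. For small $\varepsilon>0$, the weights $y_m=1$ and $y'_m=1+\varepsilon\lambda_m$ on $M$ give two chain solutions for the same $\mathbf c$.

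Assume now (d). By Theorem 2.1, $L$ is a lattice. A lattice is distributive if and only if $\inf(a,d)=\inf(b,d)$ and $\sup(a,d)=\sup(b,d)$ together imply $a=b$ (see [3]). For such $a,b,d$, we have

$$b\wedge d\le a\le b\vee d\qquad\text{and}\qquad a\wedge d\le b\le a\vee d.$$

By (Mod), the incidence vectors of either triple add up to $\mathbf c=\chi(a)+\chi(b)+\chi(d)$. Counted with multiplicities, both triples are thus chain solutions for $\mathbf c$. So they coincide, and their middle terms $a$ and $b$ are equal. ⋄

**Corollary 5.2** *Let $L$ be a modular pseudolattice, and let $\delta$ be the dimension of the convex hull of $\chi(L)$. Then every maximal chain has at least $\delta+1$ elements. If no chain has more, $L$ is distributive.*

*Proof.* Add a new element $u_0$ to all representing sets. This preserves the axioms, and the new incidence vectors have rank $\delta+1$. By Corollary 5.1, every maximal chain attains this rank. If all maximal chains have exactly $\delta+1$ elements, condition (a) holds. ⋄

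The distributivity theorem of [6] is a special case. Assume (C2), add $u_0$ as above, and let $m_1<\dots<m_k$ be a chain. For $i>1$, the set $\chi(m_i)$ contains an element outside $\chi(m_{i-1})$, which by (C1) lies in no earlier set. Since $\chi(m_1)\ne\emptyset$, condition (a) follows. On the other hand, the chain $12<123<13$ satisfies (a) but neither (C2) nor its dual.

## 6 Open Questions

Theorem 4.1 describes the sublattices of modular pseudolattices. It does not say which lattices are modular pseudolattices themselves, and the two classes differ. The pentagon occurs in Example 2.1 but carries no such structure of its own: its two incomparable pairs share an element and have the same unique lower and upper bound, so that (Mod) contradicts (C0). We do not know an order-theoretic description of the smaller class, or of the lattices that occur as intervals.

Furthermore, Theorem 5.2 tells when chain solutions are optimal, but not how to find them. Under (C2), the Monge algorithm builds the chain from the top down. It would be interesting to have an equally simple rule under the self-dual condition (a).

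## References

[1] K.V. Adaricheva, V.A. Gorbunov, and V.I. Tumanov: *Join-semidistributive lattices and convex geometries.* Adv. Math. 173 (2003), 1-49.

[2] K. Adaricheva, J. Hyndman, S. Lempp, and J.B. Nation: *Interval dismantlable lattices.* Order 35 (2018), 133-137.

[3] G. Birkhoff: *Lattice Theory.* 3rd ed., Amer. Math. Soc., Providence, 1967.

[4] A. Day: *Splitting lattices generate all lattices.* Algebra Universalis 7 (1977), 163-169.

[5] B.L. Dietrich and A.J. Hoffman: *On greedy algorithms, partially ordered sets, and submodular functions.* IBM J. Res. & Dev. 47 (2003), 25-30.

[6] U. Faigle and B. Peis: *Note on pseudolattices, lattices and submodular linear programs.* Discrete Optimization 5 (2008), 489-500. Theorem numbers refer to the preprint of January 20, 2006.

[7] R. Freese, J. Ježek, and J.B. Nation: *Free Lattices.* Amer. Math. Soc., Providence, 1995.

[8] S. Fujishige and B. Peis: *Lattice polyhedra and submodular flows.* Japan J. Indust. Appl. Math. 29 (2012), 441-451.

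[9] H.S. Gaskill and J.B. Nation: *Join-prime elements in semidistributive lattices.* Algebra Universalis 12 (1981), 352-359.

[10] T. Hibi: *Distributive lattices, affine semigroup rings and algebras with straightening laws*, in: *Commutative Algebra and Combinatorics*, Adv. Stud. Pure Math. 11, North-Holland, Amsterdam, 1987, 93-109.

[11] H. Hirai: *Greedy fans: A geometric approach to dual greedy algorithms.* Preprint, RIMS, Kyoto University, 2005.

[12] A.J. Hoffman and D.E. Schwartz: *On lattice polyhedra*, in: *Proc. 5th Hungarian Conference in Combinatorics*, A. Hajnal and V.T. Sós eds., North-Holland, Amsterdam, 1978, 593-598.
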